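# Finding an Exact Equilibrium of a Channel Selection Game Is PLS-Complete When One Channel Has a Different Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case complexity of finding an exact pure Nash equilibrium (NE) of the channel selection game in a parallel multiple access channel. The numbers of transmitters and channels are part of the input, and the gains are rational numbers written in binary. Our main result is that the problem is PLS-complete when all channels but one have the same bandwidth, for every fixed rational ratio other than one between the two bandwidths. Hardness persists when each transmitter can use at most four channels, each channel can be used by at most four transmitters, and the exceptional channel can be used by only two. The exceptional channel cannot be removed unless PLS ⊆ PPAD, because with equal bandwidths the problem lies in PPAD. The same hardness holds for weighted congestion games on parallel links with linear latencies and player-specific constants.

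## I. Introduction

In a decentralized parallel multiple access channel (MAC), several transmitters reach one receiver over orthogonal frequency bands. In the channel selection (CS) game, each transmitter spends all its power on one band so as to maximize its own rate. Perlaza, Lasaulce and Debbah [1] analyzed this game for arbitrary bandwidths. They showed that a pure NE always exists, listed the equilibria for two transmitters and two equal bands, and described the equilibria in general as the sinks of an oriented graph. With $K$ transmitters and $S$ channels, that graph has $S^K$ vertices. We ask how far this way of determining an NE can be improved.

The natural setting is the class PLS of local search problems [2]. Finding a pure NE is PLS-complete in congestion games [3], and in weighted congestion games with linear latencies on series-parallel networks [4]. In those reductions, a strategy consists of several resources. When a strategy is a single resource, polynomial algorithms are known for unweighted players with player-specific payoffs [5], and for weighted players on restricted identical links [6].

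The CS game is both weighted and player-specific. Its closest relatives are the games with player-specific constants of [7] and, for equal bandwidths, the locally Nash-optimal allocations of [8], which can be found in pseudo-polynomial time. To our knowledge, no PLS-hardness result has been published for the CS game. The obstacle is that the transmitters on a channel interact through a single number, the total received power, so their pairwise interactions cannot be chosen freely.

Our results concern exact equilibria, with $K$ and $S$ unbounded and the gains written in binary.

- For every fixed positive rational $\alpha\neq1$, finding a pure NE is PLS-complete when one channel has bandwidth $\alpha$ and all the others have bandwidth $1$. This holds in networks of degree four (Theorem 1).
- The same hardness holds for weighted games on parallel links with linear latencies and player-specific constants, even if all slopes but one are equal (Proposition 1).
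- The hypothesis $\alpha\ne1$ cannot be dropped unless PLS ⊆ PPAD (Proposition 2).

Sec. II describes the models and Sec. III collects the tools. Sec. IV states the results and Sec. V concludes. The longer proofs are in the appendices.

## II. Models

### A. System Model

There are $K$ transmitters and $S$ channels. Channel $s$ has bandwidth $B_s$, and $B=\sum_sB_s$. Let $g_{k,s}\ge0$ be the signal-to-noise ratio of transmitter $k$ on channel $s$ at full power. Channel $s$ is *usable* by $k$ if $g_{k,s}>0$. Once each transmitter $k$ has chosen a channel $s_k$, the normalized received power on channel $s$ is
$$I_s=1+\sum_{k:\,s_k=s}g_{k,s}.$$

### B. Game Models

In the CS game of [1], the receiver treats interference as noise. A transmitter $k$ on channel $s$ obtains
$$u_k=\frac{B_s}{B}\log_2\frac{I_s}{I_s-g_{k,s}}.$$
An NE is a pure profile in which no player can strictly gain by changing channel.

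**Definition 1.** For a fixed positive rational $\alpha$, the problem $\mathrm{CS}(\alpha)$ is the following. Given $K$, $S$ and rational gains in binary, find an NE of the CS game with $B_1=\alpha$ and $B_2=\dots=B_S=1$.

We also use a linear model, of the kind introduced in [7].

**Definition 2.** In a *load game*, channel $s$ has a slope $\kappa_s>0$. Player $k$ has a weight $w_k>0$, a nonempty set $\mathcal S_k$ of usable channels, and an offset $c_{k,s}$ of any sign for each $s\in\mathcal S_k$. All data are rational. Player $k$ chooses $s\in\mathcal S_k$ to minimize the cost
$$c_{k,s}+\kappa_s\sum_{j\ne k:\,s_j=s}w_j .$$

## III. Auxiliary Results

### A. Known Results

**Fact 1** [1]. The function $\phi=\sum_s(B_s/B)\log_2I_s$ is an exact potential of the CS game.

An instance of LocalLexMax-4-SAT is a list $C_1,\dots,C_m$ of clauses with at most four literals each. Flipping a variable is *improving* if it changes the truth value of some clause and the first such clause becomes true. The task is to find an assignment with no improving flip.

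**Fact 2** [9, Theorem 3]. LocalLexMax-4-SAT is PLS-complete.

**Fact 3** [10], [11]. Finding a fixed point of a monotone self-map of a box of integer vectors, given by a Boolean circuit, is in PPAD. Moreover, PPAD is closed under polynomial-time Turing reductions.

### B. From Load Games to Channel Selection

At low signal-to-noise ratio, the CS game reproduces any load game.

**Lemma 1.** *Given a load game, one can compute in polynomial time a CS game with the same players and usable channels, and with $B_s=1/\kappa_s$, such that every NE of the CS game is an NE of the load game.*

The proof is given in Appendix A.

## IV. Complexity of Determining an NE

### A. The Case of One Exceptional Channel

**Proposition 1.** *Fix a positive rational $\kappa\ne1$. Finding an NE of a load game in which one channel has slope $\kappa$ and all the others have slope $1$ is PLS-hard. This holds even if every player has at most four usable channels, every channel is usable by at most four players, and the exceptional channel is usable by two.*

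The construction is in Appendix B and its analysis is in Appendix C. It has three ingredients.

The first is a *core*, which stores a truth assignment and lets earlier clauses overrule later ones. Before a variable can flip, many core players must make moves to which they are exactly indifferent.

The second is a *controller*, a circuit of players that reads the assignment, finds an improving flip, and breaks these ties accordingly. Its signals travel only from heavier players to lighter ones. It therefore has to be lighter than the core to read it, and heavier than the core to steer it.

The third ingredient resolves this conflict. A player who straddles two different slopes looks light on one side and heavy on the other. One such player is enough. It carries a single alarm bit, which resets the heavy half of the controller whenever that half obstructs the light half.

Simulating circuits with geometrically decreasing weights is standard [12], [13]. The view of the core as a network of reversible local constraints is inspired by [14].

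**Theorem 1.** *For every fixed positive rational $\alpha\ne1$, the problem $\mathrm{CS}(\alpha)$ is PLS-complete. It remains so if every transmitter has at most four usable channels, every channel is usable by at most four transmitters, and the channel of bandwidth $\alpha$ is usable by two.*

*Proof.* Let $n$ be the denominator of $\alpha$. The product $\prod_sI_s^{nB_s}$ is an increasing function of $\phi$. After multiplication by a profile-independent denominator, it is an integer computable in polynomial time. By Fact 1, its local maxima under single moves are the NE, so the problem is in PLS. Hardness follows from Proposition 1 with $\kappa=1/\alpha$ and from Lemma 1. ∎

Hence, unless every problem in PLS can be solved in polynomial time, no polynomial-time algorithm always finds even one sink of the oriented graph of [1]. This is so even with complete knowledge of the gains.

### B. The Case of Equal Bandwidths

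We include the next statement to show that the hypothesis of Theorem 1 is needed.

**Proposition 2.** *The problem $\mathrm{CS}(1)$ is in PPAD. Hence it is not PLS-hard unless PLS ⊆ PPAD.*

The proof is given in Appendix D.

### C. The Case of Successive Interference Cancellation

With successive interference cancellation, the sum spectral efficiency of a profile equals $\phi$ [1]. Under the hypotheses of Theorem 1, it is therefore also PLS-complete to find a channel assignment whose sum spectral efficiency cannot be raised by moving one transmitter.

## V. Conclusions

One band of different width makes exact equilibria of the CS game as hard to find as any local optimum, however close to one the fixed ratio of the widths is. This is a worst-case result. Our instances use exponentially small, finely tuned gains, and they say nothing about random fading or coarse approximate equilibria. We have not determined whether the degree bounds in Theorem 1 can be lowered.

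## Appendix A: Proof of Lemma 1

Let $\Gamma\ge1$ bound $\kappa_s\sum_jw_j+|c_{k,s}|$ over all usable pairs. Let $Z$ be a common denominator of all the numbers $c_{k,s}$ and $\kappa_sw_j$, and put $\eta=1/(13Z\Gamma^2)$. For $s\in\mathcal S_k$ define
$$d_{k,s}=\tfrac12\kappa_sw_k-c_{k,s},\qquad g_{k,s}=\eta\kappa_sw_k(1+\eta d_{k,s})>0,$$
and let $g_{k,s}=0$ otherwise. At an NE of this CS game, every transmitter is on a usable channel.

Fix such a profile, a player $k$ and a channel $s\in\mathcal S_k$. Let $L$ and $X$ be the total weight and total gain of the other players on $s$. Write $g=g_{k,s}$ and $d=d_{k,s}$. Integrating $1/(1+t)=1-t+t^2/(1+t)$ over $[X,X+g]$ gives
$$\ln\frac{1+X+g}{1+X}=g\Big(1-X-\frac g2+\xi\Big),\qquad 0\le\xi\le(X+g)^2\le\tfrac94\eta^2\Gamma^2 .$$
Also, $|d|\le\Gamma$, and $X+g/2$ differs from $\eta\kappa_s(L+w_k/2)$ by at most $\eta^2\Gamma^2$. The utility of $k$ on $s$ therefore satisfies
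$$\frac{B\ln2}{\eta w_k}\,u_k=(1+\eta d)\Big(1-X-\frac g2+\xi\Big)=1-\eta(c_{k,s}+\kappa_sL)+\xi',$$
with $|\xi'|\le6\eta^2\Gamma^2$.

A profitable deviation in the load game lowers the cost by at least $1/Z$. Since $\eta/Z>12\eta^2\Gamma^2$, it is also profitable in the CS game. ∎

## Appendix B: The Construction for Proposition 1

Take an instance $C_1,\dots,C_m$ of LocalLexMax-4-SAT. After deleting constant clauses, no clause is empty or contains both a literal $\ell$ and its negation $\bar\ell$. For an assignment $x$, let $x^+$ be the result of the first improving flip, with $x^+=x$ if there is none. Put $\beta=\max(\kappa,1/\kappa)>1$.

Players are *heavy* or *light*. Apart from some shared channels specified below, each channel is usable by exactly one heavy player, its *owner*. The channel is *occupied* if its owner is on it and *vacant* otherwise, regardless of the light players. A heavy player $y$ with two channels $y^0,y^1$ is read as a bit, equal to $1$ on $y^1$.

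### 1) The core

For every literal $\ell$ and level $i\in\{1,\dots,m\}$ there are three heavy two-channel players $z_{\ell,i}$, $r_{\ell,i}$, $f_{\ell,i}$, called *switches*.

Every variable, with literals $\ell$ and $\bar\ell$, has a heavy *register*. Its channels are $z^1_{\ell,m+1}$, $z^1_{\bar\ell,m+1}$ and a private *spare* channel. We write $z_{\ell,m+1}=1$ when it is on $z^1_{\ell,m+1}$. This encodes that $\ell$ is true. The *core channels* are the channels of the switches and the non-spare channels of the registers.

For every pair $(\ell,i)$ there are the following light two-channel players, called *links*. Each stands for an implication. The link L3 is omitted when $i=m$.

| Link | Premise ⇒ conclusion | Type | Upstream channel | Downstream channel | Weight |
|---|---|---|---|---|---|
| L1 | $z_{\ell,i}\Rightarrow r_{\ell,i}$ | P | $z^0_{\ell,i}$ | $r^1_{\ell,i}$ | $\omega_{4i-2}$ |
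| L2 | $r_{\ell,i}\Rightarrow f_{\ell,i}$ | Q | $r^1_{\ell,i}$ | $f^0_{\ell,i}$ | $\omega_{4i-1}$ |
| L3 | $f_{\ell,i}\Rightarrow f_{\ell,i+1}$ | P | $f^0_{\ell,i}$ | $f^1_{\ell,i+1}$ | $\omega_{4i}$ |
| L4 | $f_{\ell,i}\Rightarrow\neg z_{\bar\ell,i+1}$ | Q | $f^1_{\ell,i}$ | $z^1_{\bar\ell,i+1}$ | $\omega_{4i}$ |

For type Q, the premise says that the upstream channel is occupied, and the conclusion says that the downstream channel is vacant. For type P, the words "occupied" and "vacant" are exchanged.

Clause $C_i$ is a light player of type Q and weight $\omega_{4i-3}$. Its usable channels are $z^0_{\ell,i}$ for $\ell\in C_i$. It *selects* $\ell$ when it is on $z^0_{\ell,i}$.

By inspection, every core channel is usable by at most one player of type P and at most one of type Q. We give the channels of the switches the following *heights*:

| $M$ | $z^1_{\ell,i}$ | $z^0_{\ell,i}$ | $f^1_{\ell,i}$ | $f^0_{\ell,i}$ | $r^1_{\ell,i}$ | $r^0_{\ell,i}$ |
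|---|---|---|---|---|---|---|
| $h(M)$ | $-2$ | $-1$ | $2i+1$ | $2i+2$ | $2m+3$ | $2m+4$ |

### 2) The controller

A *wire* is a light player with two channels, its *source* and its *target*. It *carries* $1$ if its source is occupied and $0$ otherwise.

A *gate* is a heavy two-channel player $G$ with a threshold $t_G$. Its input wires have target $G^0$. We use COPY gates (one input, $t_G=1$), OR gates (two inputs, $t_G=1$) and AND gates (two inputs, $t_G=2$). Either channel of a gate may serve as a source, so negation is available and any Boolean circuit can be laid out.

Define bits $e_\ell$ from the registers as follows. If some register is on its spare channel, all $e_\ell$ are $0$. Otherwise the registers encode an assignment $x$, and $e_\ell=1$ exactly when $\ell$ is true in $x^+$.

The controller is an acyclic circuit of polynomial size, in two parts.

- The first part reads each channel $z^1_{\ell,m+1}$ through exactly one wire and computes the bits $e_\ell$. For each $\ell$ it then has a COPY gate $D_\ell$ with input $\neg e_\ell$. It ends in a COPY gate $R$, the *alarm*, with input
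$$\bigvee_\ell\,(\neg e_\ell\wedge\neg D_\ell).\tag{1}$$
- The second part reads only $R$, through one wire with source $R^1$. For each $\ell$ it has a COPY gate $H_\ell$ with input $\neg R$. Each channel $M$ of a switch of $\ell$ is the target of one *output wire* of weight $2|h(M)|$. This wire is fed with $H_\ell$ if $h(M)>0$ and with $\neg H_\ell$ if $h(M)<0$.

For each $\ell$ we now **identify the channels $D^1_\ell$ and $H^1_\ell$**. These are the shared channels. No wire uses them, as the two gates are read through $D_\ell^0$ and $H_\ell^0$.

By inserting COPY gates, we arrange that each channel $G^0$ is the source of at most one wire, and each $G^1$ of at most two. The exceptional channel, of slope $\kappa$, is $R^1$ if $\kappa>1$ and $R^0$ if $\kappa<1$. The degree bounds of Proposition 1 now hold.

### 3) Weights

Process the gates in reverse topological order. If the wires with source $G^0$ or $G^1$ have total weight $o_G$, give each input wire of $G$ the weight
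$$\nu_G=1+\lceil2\beta o_G\rceil.$$
Let $V$ be the total weight of all wires, and put $\omega_j=8V\cdot4^{4m-j}$. Let $\Lambda$ be the total weight of all light players, and put $\Delta=4\beta\Lambda$.

Arrange the heavy players other than $R$ into groups, in this order:

1. the gates of the second part, one per group, in topological order;
2. for $i=1,\dots,m$ in turn, the group of all $z_{\ell,i}$, the group of all $r_{\ell,i}$, and the group of all $f_{\ell,i}$;
3. the group of all registers;
4. the gates of the first part, one per group, in topological order.

If there are $n_0$ groups, put $W=(n_0+1)\Delta/(\beta-1)$. Players in the $j$-th group have weight $\beta W-j\Delta$, which is at least $W+\Delta$. The alarm has weight $W$ if $\kappa>1$ and $\beta W$ if $\kappa<1$.

The *swing* of an unshared channel is its slope times the weight of its owner. In both cases, $R^0$ has swing $W$ and $R^1$ has swing $\beta W$. This gives the following property.

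> **(S)** The swing drops by at least $\Delta$ from the source to the target of every wire, and from the upstream to the downstream channel of every link.

### 4) Offsets

A wire has offset $0$ on its source and $\Delta/2$ on its target. A gate has offset $0$ on $G^0$ and $\kappa_{G^0}\nu_G(t_G-\frac12)$ on $G^1$. A register has offset $4V$ on its spare channel.

Let $M$ be a core channel. Let $W_M$, $p_M$, $q_M$ be the weights of its owner, its P-player and its Q-player, with weight $0$ for a missing player. Exactly one wire can use $M$. Put $c_M=|h(M)|$ if $M$ belongs to a switch, and let $c_M$ be the weight of that wire if $M$ belongs to a register. On $M$, the owner and the Q-player have offset $-p_M-c_M$, and the P-player has offset $-W_M-c_M$.

Let $Y_M,P_M,Q_M\in\{0,1\}$ indicate the presence of these three players on $M$. Define the *tilt* $\lambda_M$ as the wire load on $M$ minus $c_M$. The costs on $M$ are then
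$$\begin{aligned}
\text{owner:}&\quad q_MQ_M-p_M(1-P_M)+\lambda_M,\\
\text{Q-player:}&\quad W_MY_M-p_M(1-P_M)+\lambda_M,\\
\text{P-player:}&\quad -W_M(1-Y_M)+q_MQ_M+\lambda_M .
\end{aligned}\tag{2}$$

All numbers have polynomially many bits, and the game can be built in polynomial time.

## Appendix C: Proof of Proposition 1

Fix any NE of the game of Appendix B, and put $\theta_\ell=2e_\ell-1$. We show that the registers encode an assignment $x$ with $x^+=x$. By Fact 2, this proves the proposition. We begin with the controller.

**Lemma 2.** *Every channel $M$ of a switch of $\ell$ has tilt $\theta_\ell h(M)$. Every vacant core channel of a register has tilt $0$.*

*Proof.* Light players contribute at most $\beta\Lambda=\Delta/4$ to any cost. If the source of a wire is vacant, it costs the wire at most $\Delta/4$, while the target costs at least $\Delta/2$. If the source is occupied, it costs more than the target by (S). So a wire is on its target exactly when it carries $1$. This already gives the second claim.

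Consider a gate $G$, and suppose that $n$ of its inputs carry $1$. If no other heavy player is on $G^1$, then its cost on $G^0$ minus its cost on $G^1$, divided by $\kappa_{G^0}$, equals
$$\nu_G\big(n-t_G+\tfrac12\big)$$
up to an error of at most $\beta o_G<\nu_G/2$. Hence $G=1$ exactly when $n\ge t_G$. If another heavy player is on $G^1$, that channel costs more than $\Delta$, so $G=0$.

Thus every gate other than the $D_\ell$ and $H_\ell$ computes its function, while
$$D_\ell=\neg e_\ell\wedge\neg H_\ell,\qquad H_\ell=\neg R\wedge\neg D_\ell.\tag{3}$$

Suppose $R=1$. Then (3) gives $H_\ell=0$ and $D_\ell=\neg e_\ell$ for all $\ell$. So (1) is false, a contradiction.

Hence $R=0$. By (1), $e_\ell=0$ implies $D_\ell=1$. By (3), $e_\ell=1$ implies $D_\ell=0$. Therefore $H_\ell=\neg D_\ell=e_\ell$. The output wire of $M$ is thus on $M$ exactly when $\theta_\ell h(M)>0$, which gives the first claim. ∎

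We turn to the core. A link is *active* if it has type Q and is on its downstream channel, or has type P and is on its upstream channel.

The first line of (2) can be read in terms of forces. An active link pushes its downstream owner toward making the conclusion true. An inactive link pushes its upstream owner toward making the premise false. A clause $C_i$ that selects $\ell$ pushes $z_{\ell,i}$ toward $1$. Each force equals the weight of the player exerting it.

**First Step: a link with a true premise is active, and a link with a false premise and a false conclusion is inactive.**

In the last two lines of (2), the terms not involving $W_M$ have total absolute value at most $\Lambda<\Delta/2$. Every core owner weighs more than $\Delta$.

For a link of type Q with a true premise, the upstream channel is occupied, so by (S) the downstream channel is cheaper. For a link of type P with a true premise, the upstream channel is vacant, so by (S) it is the cheaper one. In both cases the link is active.

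If the premise and the conclusion are both false, exactly one of the two channels is vacant. The link takes that channel, which is its inactive position.

**Second Step: every implication holds.**

The possible forces on the switches are:

| Switch | Toward $1$ | Toward $0$ |
|---|---|---|
| $z_{\ell,i}$ | $\omega_{4i-3}$ (clause) | $\omega_{4i-4}$ (active L4), $\omega_{4i-2}$ (inactive L1) |
| $r_{\ell,i}$ | $\omega_{4i-2}$ (active L1) | $\omega_{4i-1}$ (inactive L2) |
| $f_{\ell,i}$ | $\omega_{4i-4}$ (active L3), $\omega_{4i-1}$ (active L2) | $\omega_{4i}$ (inactive L3), $\omega_{4i}$ (inactive L4) |

The largest force present exceeds the sum of the opposing ones by at least $4V>1$. By Lemma 2, the tilt of $y^1$ minus the tilt of $y^0$ is $-\theta_\ell$ for every switch $y$ of $\ell$. We obtain the following rule.

> **(F)** A switch of $\ell$ obeys the largest force acting on it. If there is none, it equals $1$ exactly when $\theta_\ell=1$.

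An active link outweighs every force opposing it, so a downstream switch satisfies its conclusion.

A register pays at least $7V$ on a core channel holding an active L4, at most $0$ on a core channel without one, and $4V$ on its spare channel. So it also satisfies the conclusions of active links. Moreover, it uses the spare channel only if both of its links are active.

Together with the First Step, this proves the claim.

**Third Step: the tilts decide the remaining links.**

By the first two steps, a link of type Q is never on an occupied channel, and a link of type P is never absent from a vacant channel that it can use.

Consider a link of $(\ell,i)$ with a false premise and a true conclusion. Its channels are both vacant if it has type Q, and both occupied if it has type P. By (2), its two costs are therefore exactly the two tilts. There is one exception: for L1, the clause $C_i$ may be on $z^0_{\ell,i}$, which raises the cost of the active position.

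The active position has the smaller tilt exactly when $\theta_\ell=1$. For L1, L2 and L3 this follows, respectively, from
$$-1<2m+3,\qquad 2i+2<2m+3,\qquad 2i+2<2i+3.$$
For L4, the inactive position has tilt $\theta_\ell(2i+1)$, and the active position has a tilt of absolute value at most $2$. Combining this with the First Step gives two rules.

> **(A)** If $\theta_\ell=-1$, a link of $\ell$ is active only if its premise is true.
>
> **(B)** If $\theta_\ell=1$, a link of $(\ell,i)$ with a true conclusion is active, except possibly L1 when $C_i$ selects $\ell$.

**Fourth Step: if $\theta_\ell=-1$ and L4 of $(\ell,i)$ is active, then for some $j\le i$ we have $z_{\ell,j}=1$ and $C_j$ selects $\ell$.**

By (A), $f_{\ell,i}=1$. By (F), a switch of $\ell$ can equal $1$ only if some force pushes it there. Let $j\le i$ be minimal with $f_{\ell,j}=1$. By (A) and minimality, no L3 pushes $f_{\ell,j}$ toward $1$. So L2 of $(\ell,j)$ is active, and $r_{\ell,j}=1$. Then L1 is active, and $z_{\ell,j}=1$. Only $C_j$ can push this last switch toward $1$.

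**Fifth Step: no register is on its spare channel.**

Otherwise all $\theta_\ell$ equal $-1$, and the links L4 of $(\ell,m)$ and $(\bar\ell,m)$ are both active for some $\ell$. By the Fourth Step there are levels $j,j'$ with $z_{\ell,j}=z_{\bar\ell,j'}=1$, such that $C_j$ selects $\ell$ and $C_{j'}$ selects $\bar\ell$. Then $j\ne j'$, say $j<j'$. The implications
$$z_{\ell,j}\Rightarrow r_{\ell,j}\Rightarrow f_{\ell,j}\Rightarrow\dots\Rightarrow f_{\ell,j'-1}\Rightarrow\neg z_{\bar\ell,j'}$$
give a contradiction.

The registers therefore encode an assignment $x$, and $\theta_\ell=1$ exactly when $\ell$ is true in $x^+$.

**Sixth Step: if $\ell$ is false in $x$, all its switches equal $0$. If $\ell$ is true in both $x$ and $x^+$, all its switches equal $1$.**

In the first case $z_{\bar\ell,m+1}=1$, so $f_{\ell,m}=0$. The implications force every other switch of $\ell$ to $0$.

In the second case, all switches of $\bar\ell$ equal $0$ and $\theta_{\bar\ell}=-1$. By (A), every L4 of $\bar\ell$ is inactive. By (B), every L4 of $\ell$ is active. Downward induction on $i$, using (B) for L3, shows that no force pushes $f_{\ell,i}$ toward $0$. So $f_{\ell,i}=1$ by (F). Then L2 is active by (B), and $r_{\ell,i}=1$.

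If $C_i$ selects $\ell$, it exerts the largest force on $z_{\ell,i}$. If it does not, L1 is active by (B), and no force acts on $z_{\ell,i}$. In both cases $z_{\ell,i}=1$.

**Last Step: $x^+=x$.**

Suppose that $x^+$ arises from an improving flip that makes the literal $\ell^*$ true. Let $C_i$ be the first clause that changes value. It is false in $x$, and $\ell^*$ is its only true literal in $x^+$.

Assume first that $i>1$ and that L4 of $(\bar\ell^*,i-1)$ is active. By the Fourth Step, some $C_j$ with $j<i$ selects $\bar\ell^*$, and $z_{\bar\ell^*,j}=1$. This clause is true in $x$, hence also in $x^+$. It does not contain $\ell^*$, so it contains a literal $\ell$ that is true in both assignments. By the Sixth Step, $z_{\ell,j}=1$.

The channels $z^0_{\bar\ell^*,j}$ and $z^0_{\ell,j}$ are thus both vacant, and both hold their P-players. By (2), the clause $C_j$ pays $+1$ on the first and would pay $-1$ on the second. This contradicts equilibrium.

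So no L4 pushes $z_{\ell^*,i}$. By the Sixth and First Steps, for every $\ell\in C_i$ the channel $z^0_{\ell,i}$ is occupied and its P-player is absent. The cost of $C_i$ on this channel is
$$W_{z^0_{\ell,i}}-\omega_{4i-2}-\theta_\ell,$$
and the first term does not depend on $\ell$. Hence $C_i$ selects $\ell^*$, and (F) gives $z_{\ell^*,i}=1$. Since $\ell^*$ is false in $x$, this contradicts the Sixth Step. ∎

## Appendix D: Proof of Proposition 2

We confine the received powers to nested intervals and freeze one transmitter in each round. Narrowing load intervals while fixing heavy players is an idea of [6]. Supporting an integral allocation by prices follows [15], and encoding offers and acceptances by a monotone map follows [16].

**Preparation.** Assume $S\ge2$. With equal bandwidths, transmitter $k$ gains by moving from $s$ to $t$ exactly when
$$g_{k,t}(I_s-g_{k,s})>g_{k,s}I_t.\tag{4}$$
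Scale the noise and the gains to integers. Then multiply them by a sufficiently large integer of polynomial length and add $1$ to every gain. Every valid inequality (4) remains valid, so we may assume that all data are positive integers. Let $N$ be the noise plus the sum of all gains.

Put $A=2K+2$, $\mu=\exp(1/(10N^2))$ and $\rho=\mu^{1/(2A+5)}$. For integers $y$, fix rational approximations $E(y)$ with
$$\rho^{y-1/2}<E(y)<\rho^{y+1/2},\qquad E(0)=1.$$
The function $E$ is increasing, and it can be evaluated in polynomial time on the range used below.

We maintain a profile, a set of *free* transmitters, and integers $q_s\ge0$, $T\ge0$ and $a_{k,s}$, such that:

- **(I1)** $E(q_s)\le I_s\le\rho^{q_s+T+2}$ for all $s$;
- **(I2)** each free $k$ is on the unique maximizer of $a_{k,s}-q_s$;
- **(I3)** $|a_{k,s}-\log_\rho g_{k,s}|\le A$.

Initially all transmitters are free, $q=0$, and $T$ is minimal with $E(T)\ge N$. Choose each $a_{k,s}$ within $1$ of $\log_\rho g_{k,s}$, put $k$ on a maximizer, and add $1$ to that entry. Each of the $K$ rounds changes an entry by at most $2$, so (I3) always holds.

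**One round.** Consider integer prices $\pi_{k,s}\in[q_s,q_s+T]$ for the free transmitters, and an integer $d\in[0,T]$. Define the *bids*
$$b_{k,s}=a_{k,s}-\max_{t\ne s}\big(a_{k,t}-\pi_{k,t}+\mathbf 1_{t<s}\big).$$
For each $k$, the inequality $b_{k,s}\ge\pi_{k,s}$ holds for exactly one $s$, namely the first maximizer of $a_{k,s}-\pi_{k,s}$.

Let $\sigma_s$ be the noise plus the gains of the frozen transmitters on $s$. With sums over free $j$ and pairs ordered lexicographically, put
$$J_s(y)=\sigma_s+\sum_{b_{j,s}\ge y}g_{j,s},\qquad J_{k,s}(y)=\sigma_s+\sum_{j\ne k,\ (b_{j,s},j)>(y,k)}g_{j,s}.$$
Define the following quantities.

- $\pi'_{k,s}$ is the least $y\in[q_s,q_s+d]$ with $J_{k,s}(y)<E(y)$, or $q_s+d$ if there is none.
- $q'_s$ is the greatest $y\in[q_s,q_s+d]$ with $J_s(y)\ge E(y)$. The value $y=q_s$ qualifies by (I1), since by (I2) the free transmitters now on $s$ bid at least $q_s$.
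- $\tau$ is the maximum of $g_{k,s}/E(q'_s)$ over all free $k$ and all $s$.
- $d'$ is the greatest integer in $[0,T]$ with $E(T-d')\ge1+\tau$, or $0$ if there is none.

The bids are nondecreasing in $\pi$. Both $\pi'$ and $q'$ are nondecreasing in the bids and in $d$, and $d'$ is nondecreasing in $q'$. So $(\pi,d)\mapsto(\pi',d')$ is monotone. It can be evaluated in polynomial time by binary search.

Take a fixed point, put $T'=T-d$, and move each free $k$ to the channel with $b_{k,s}\ge\pi_{k,s}$. Then $k$ is on $s$ exactly when
$$b_{k,s}\ge q_s+d,\quad\text{or}\quad b_{k,s}\ge q_s\ \text{ and }\ J_{k,s}(b_{k,s})<E(b_{k,s}).\tag{5}$$
Let $I'_s$ be the new received powers. We verify the invariants for $(q',T')$.

*Invariant (I2).* If $b_{k,s}<q'_s$, then $J_{k,s}(b_{k,s})\ge J_s(q'_s)>E(b_{k,s})$. So by (5), every free transmitter on $s$ bids at least $q'_s$. Also $\pi_{k,t}\le q'_t+1$, because $J_{k,t}\le J_t$. For $k$ on $s$ and $t\ne s$ we get
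$$a_{k,s}-q'_s\ge a_{k,s}-b_{k,s}\ge a_{k,t}-\pi_{k,t}\ge a_{k,t}-q'_t-1.$$
Adding $2$ to $a_{k,s}$ restores (I2).

*Lower bound in (I1).* If all free transmitters bidding at least $q'_s$ are on $s$, then $I'_s\ge J_s(q'_s)\ge E(q'_s)$. Otherwise let $k$ be the absent one with the largest pair $(b_{k,s},k)$. By (5), $I'_s\ge J_{k,s}(b_{k,s})\ge E(b_{k,s})\ge E(q'_s)$.

*Upper bound in (I1).* Suppose first that $q'_s=q_s+d$. By the old (I2), a free transmitter previously on $t\ne s$ bids less than $q_s-q_t+\pi_{k,t}\le q_s+d$. So $s$ receives no newcomer, and $I'_s\le I_s\le\rho^{q'_s+T'+2}$.

Otherwise $d>0$, so $1+\tau\le E(T')$. If every free transmitter on $s$ bids more than $q'_s$, then $I'_s\le J_s(q'_s+1)<E(q'_s+1)$. If not, the one with the smallest pair, say $k$, bids exactly $q'_s$. Then (5) gives
$$I'_s\le J_{k,s}(q'_s)+g_{k,s}<E(q'_s)(1+\tau).$$
In both cases $I'_s\le\rho^{q'_s+T'+2}$.

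To end the round, freeze a transmitter that attains $\tau$ on its current channel, and continue with $(q',T')$.

**The final profile is an NE.** Suppose $k$ was frozen on $s$ in a round that produced $q'$, $T'$ and $\tau$. Afterwards $q_t$ never decreases and $q_t+T$ never increases. So the final received powers satisfy
$$\rho^{q'_t-1}\le I_t\le\rho^{q'_t+T'+2}\quad\text{for all }t.$$
The definition of $d'$ gives $1+\tau>E(T'-1)>\rho^{T'-2}$. By (I2) and (I3),
$$g_{k,t}\,\rho^{-q'_t}\le\rho^{2A}g_{k,s}\,\rho^{-q'_s}\quad\text{for all }t.$$
In particular $\tau\le\rho^{2A+1}g_{k,s}\rho^{-q'_s}$. It follows that
$$I_s\le\rho^{q'_s+4}(1+\tau)\le\mu\big(\rho^{q'_s}+g_{k,s}\big),\qquad g_{k,t}\,\rho^{q'_s}\le\mu\,g_{k,s}I_t .$$
Therefore
$$g_{k,t}(I_s-g_{k,s})\le g_{k,s}I_t+(\mu^2+\mu-2)N^2<g_{k,s}I_t+1 .$$
Both sides of (4) are integers, so (4) fails. An NE is thus found in polynomial time with $K$ monotone fixed-point computations, and Fact 3 completes the proof. ∎
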